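# On the Price of a Missing Model in Model Predictive Funnel Control with Equilibrium Endpoint Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much cost is lost when model predictive funnel control has no model. An unknown high-gain system $\dot y=f(y,u)$ in $\mathbb R^m$, measured exactly in continuous time, is repeatedly steered to the origin, by a deadline and within a nonincreasing funnel. Each run is compared with the optimal control for known $f$ with values in a given ball. We construct a scheme that meets the output and endpoint constraints in every run, for every continuous high-gain system. Its input is uniformly bounded, but may leave that ball.

Suppose that $f$ is Lipschitz and has smoothness $s\ge1$ in $y$, and that $s$ and bounds on the constants of $f$ are known. Then the excess cost summed over $K$ runs is $O(K^{1-s/(m-1)})$ for $s<m-1$, polylogarithmic for $s=m-1$, and bounded for $s>m-1$. Unknown constants cost only an arbitrarily slowly growing factor. For a positive definite input weight and sufficiently large bounds, we prove lower bounds for all controllers, including randomized ones. They match the growing rates for $m\ge3$. In every dimension, they show that the worst-case total price of not knowing $f$ is finite if and only if $s>m-1$.

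## 1 Introduction

Model predictive funnel control (MPFC) was introduced by Göbel et al. [1]. It uses a model to tune a funnel controller that steers the system exactly to its equilibrium. Since the funnel controller needs no model, the endpoint constraint of MPC holds for all high-gain systems at once. The model is needed only to reduce the cost. We ask what it is worth for this purpose, and answer with a scheme on two levels:

- a lower level that executes a given plan and corrects deviations by short exact funnels;
- an upper level that chooses the plan optimistically among all models compatible with earlier runs.

**Funnel control** [2, 3] keeps a tracking error within prescribed bounds under purely structural assumptions. Lanza [4] showed that the funnel may close in finite time, and [1] builds on this result. Robust funnel MPC [5] places a funnel around a predicted trajectory, an idea we also use. Learning components were added in [6]; see also [7]. These works establish feasibility or stability. We are not aware of a comparison with the optimal cost of the true system in this literature. In fact, the feedback of [1] can miss that cost by an arbitrarily large factor even with a perfect model (Proposition 11).

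**Learning control** supplies the principle of optimism among unfalsified models, see [8]. The closest regret bound is due to Yang, Ni and Wang [9], for unconstrained deterministic Lipschitz systems in discrete time. Its exponent is governed by the dimension of the state–input space, which would be $2m$ here. The same dimension governs the one-step problem in [10]. Optimistic learning in continuous time is studied in [11], and probing by brief inputs in [13]. Safety and near-optimality are combined in [12]. That work allows noise and more general systems, but its safety guarantee requires a known kernel norm bound and an initial safe set.

For high-gain systems observed in continuous time, we find that the relevant dimension is $m-1$. The input dimension drops out because all input values can be probed along a trajectory at negligible cost. One state dimension drops out because a near-optimal plan cannot linger away from the origin, so it sweeps out a curve of new information. Our results are as follows.

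1. Both constraints hold in every run, even if all smoothness assumptions are wrong (Theorem 6).
2. For $s$-smooth systems, the accumulated excess cost obeys the rates in the abstract (Theorem 8).
3. With a positive definite input weight, no controller improves the growing rates for $m\ge3$, and none has bounded worst-case excess cost for $s\le m-1$ (Theorem 9).

The results concern information, not computation. Our planning step is an infinite-dimensional problem solved between runs, so it does not retain the two decision variables of [1].

**Nomenclature.** $\|\cdot\|$ is the Euclidean norm, $a_+=\max\{a,0\}$, and $|E|$ is the Lebesgue measure of $E\subset\mathbb R$. The letters $C,c$ denote positive constants that may change from line to line. They depend only on the design data $m,s,H,\psi,M,Q,R$ introduced below.

## 2 System class and control objective

Consider
$$\dot y(t)=f(y(t),u(t)),\qquad y(0)=\xi,\qquad y(t),u(t)\in\mathbb R^m. \tag{1}$$
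Solutions are understood in the sense of Carathéodory. They need not be unique, and our guarantees hold for each of them.

**Definition 1** (System class $\mathcal S$, [1, 3]). A continuous function $f$ belongs to $\mathcal S$ if $f(0,0)=0$ and there is $\nu\in(0,1)$ such that, for every compact $X\subset\mathbb R^m$, the continuous function
$$\chi(\sigma)=\min\{\langle e,f(x,-\sigma e)\rangle \mid x\in X,\ \nu\le\|e\|\le1\}$$
is unbounded above on $\mathbb R$.

Increasing $\nu$ preserves this property, so we take $\nu\ge1/2$.

Fix a deadline $H>0$, a nonincreasing $\psi\in\mathcal C^1([0,H];\mathbb R_{>0})$, a level $M>0$, and a real number $s\ge1$. The stage cost is $\ell(y,u)=\langle y,Qy\rangle+\langle u,Ru\rangle$, with $Q$ positive definite and $R$ positive semi-definite. Set
$$B=\{\|x\|\le\psi(0)\},\qquad U=\{\|u\|\le M\},\qquad c_0=1+\|\dot\psi\|_\infty+2\psi(0)/H .$$
From now on, $\chi$ refers to $X=B$.

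The system is operated in runs $k=1,2,\dots$. Run $k$ starts at an arbitrary $\xi_k$ with $\|\xi_k\|<\psi(0)$, which may depend on earlier runs. The controller observes $y$ exactly and remembers all earlier runs, but does not know $f$. In every run it must achieve
$$\|y(t)\|<\psi(t)\quad\text{for all }t\in[0,H],\qquad y(H)=0. \tag{2}$$

Let $J_k=\int_0^H\ell(y,u)\,dt$ be the cost of run $k$. Let $V_f(\xi)$ be the infimum of this integral over all solutions of (1) with $u(t)\in U$, $\|y(t)\|\le\psi(t)$ and $y(H)=0$, where $\inf\emptyset=\infty$. The *regret* is
$$\operatorname{Reg}_K=\sum_{k=1}^K\big(J_k-V_f(\xi_k)\big)_+ .$$
The level $M$ is arbitrary and restricts only the benchmark. Because of the positive parts, a cheap run cannot compensate for an expensive one.

For $f\in\mathcal S$, let $F=\max_{B\times U}\|f\|$. Choose $\sigma$ and define $\mu$ by
$$\chi(\sigma)>4(F+c_0)+5,\qquad \mu=\max\Big\{M,\,|\sigma|,\,\frac{2}{1-\nu^2}\Big\}+2\pi. \tag{3}$$

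**Definition 2** (Smoothness classes). For $L\ge1$, let $\mathcal G(L)$ be the set of $L$-Lipschitz maps $g:B\times U\to\mathbb R^m$ with $g(0,0)=0$ and $\|g\|\le L$ that have the following property. For each $(a,u)\in B\times U$, there is a polynomial map $p$ of degree less than $s$ with
$$\|g(x,u)-p(x)\|\le L\|x-a\|^s\qquad\text{for all }x\in B .$$
The class $\mathcal S_s(L)$ consists of all $f\in\mathcal S$ with $f|_{B\times U}\in\mathcal G(L)$ for which $\nu,\sigma$ in (3) can be chosen such that $2\ell(y,u)\le L$ whenever $y\in B$ and $\|u\|\le\mu$.

These classes increase with $L$. Every $f\in\mathcal S$ of Hölder class $\mathcal C^s$ lies in one of them. For $s=1$, this means every locally Lipschitz $f\in\mathcal S$.

## 3 Control Methodology

### 3.1 Exact Funnel Control

We use the feedback of [1, 4] with slope one, centred at a Lipschitz curve $z$. Let $N(a)=a\cos a$ and $\alpha(a)=2/(1-a)$. On $[t_0,t_0+T)$, set
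$$u=(N\circ\alpha)(\|w\|^2)\,w,\qquad w=\frac{y-z}{\varphi},\qquad\varphi(t)=t_0+T-t. \tag{4}$$
We need an input bound independent of $T$, so we include the usual argument from [3, 4].

**Lemma 3.** *Let $f\in\mathcal S$, and let $z$ have Lipschitz constant at most $4(F+c_0+1)$. Assume $\|z\|+T\le\psi(0)$ and $\|y(t_0)-z(t_0)\|\le T/2$. Then (1), (4) has a solution, and every maximal solution extends to $[t_0,t_0+T]$ with $\|y-z\|\le\varphi$ and $\|u\|\le\mu$. In particular, $y(t_0+T)=z(t_0+T)$.*

*Proof.* Local solutions exist by Peano's theorem, and $y\in B$ while $\|w\|<1$. Put $A=\max\{|\sigma|,\alpha(\nu^2)\}$. The interval $[A,A+2\pi]$ contains an even and an odd multiple of $\pi$. Hence $N$ takes the value $\sigma$ in this interval, at a point $\alpha(\theta^2)$ with $\theta\in[\nu,1)$.

For $\nu\le\|w\|<1$, the choice $e=-w$ in Definition 1 gives
$$\frac\varphi2\frac{d}{dt}\|w\|^2=\langle w,f(y,u)-\dot z\rangle+\|w\|^2\le-\chi\big(N(\alpha(\|w\|^2))\big)+4(F+c_0)+5 .$$
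By (3), the right-hand side is negative for $\|w\|$ near $\theta$. Since $\|w(t_0)\|\le1/2\le\theta$, we obtain $\|w\|\le\theta$ throughout. Thus the solution exists up to $t_0+T$, and $\|u\|\le\alpha(\theta^2)\le\mu$. ∎

### 3.2 Execution of a Plan

A *plan* from $\xi$ is a pair $(z,v)$ on $[0,H]$ such that $z$ is Lipschitz, $v$ is measurable with values in $U$, and
$$z(0)=\xi,\qquad z(H)=0,\qquad \|z(t)\|\le\psi(t).$$
A plan need not obey any dynamics. Its penalized cost for a model $g$ is
$$\Phi_L(g,z,v)=\int_0^H\ell(z,v)+L\,\|\dot z-g(z,v)\|\,dt .$$

By *radial motion* we mean moving straight to the origin at speed $c_0$ and resting there, with $v=0$. It takes at most time $H/2$ from any point of $B$. It preserves each of the inequalities $\|z\|\le\psi$ and $\|z\|<\psi$.

Fix a finite subset $\Gamma$ of the unit ball on which no nonzero polynomial of degree less than $s$ vanishes identically. Given a plan from $\xi$ with $\|\xi\|<\psi(0)$ and an accuracy $\varepsilon\in(0,1]$, we execute the plan in three stages. None of them uses $f$.

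*(a) Creating a margin.* Let $z^1$ be a convex combination of $z$ and the radial motion from $\xi$. Give the latter a positive weight so small that $\|z^1-z\|\le\varepsilon/2$ and $\|\dot z^1-\dot z\|\le\varepsilon$. Then $\|z^1\|<\psi$ on $[0,H]$.

*(b) Inserting probes.* Choose finitely many $t_i\in(0,H)$ such that each point of $z([0,H])$ is within $\varepsilon$ of some $a_i=z^1(t_i)$. For $\rho\in(0,\varepsilon]$, let $\Upsilon\subset U$ be a finite $\rho^s$-net of $U$.

Starting at time $t_i$, let the curve travel at unit speed along segments from $a_i$ through the points $a_i+\rho\gamma$, $\gamma\in\Gamma$, and back to $a_i$. At each of these points it rests for time $\rho$, while the input runs through $\Upsilon$ on subintervals of equal length. We call these subintervals *probe intervals*. The curve then catches up with $z^1$ by following it at double speed.

Denote the resulting pair by $(\tilde z,\tilde v)$. It equals $(z^1,v)$ outside the detours, each of which lasts $O(\rho)$. Choose $\rho$ so small that the detours are disjoint, lie in $(0,H)$, and have total duration at most $\varepsilon$, and such that $\|\tilde z-z\|\le\varepsilon$ and $\|\tilde z\|<\psi$.

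*(c) Feedback.* Choose $\delta\in(0,\rho^s]$ such that $\|\tilde z\|+4\delta<\psi$, and such that all probe intervals are longer than $2\delta$ and lie in $[0,H-4\delta]$. Then apply the following rules.

- By default, apply the feedforward input $u=\tilde v$.
- If $\|y-\tilde z\|$ reaches $\delta$ during feedforward at a time $t<H-4\delta$, apply (4) around $\tilde z$ with $T=2\delta$. After this *correction*, return to feedforward.
- At the first time $t\ge H-4\delta$ at which no correction is running, apply (4) around $\tilde z$ with $T=H-t$.

In each probe interval, record one triple $(y(t),u(t),\dot y(t))$ at an interior time of a feedforward subinterval. The input is locally constant there, so the record is a value of $f$ at a point of $B\times U$.

**Lemma 4.** *Let $f\in\mathcal S$. Execute a plan $(z,v)$ with Lipschitz constant at most $2(F+c_0+1)$ and accuracy $\varepsilon$, and put $Z=z([0,H])$.*

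1. *The run satisfies (2) and $\|u\|\le\mu$.*
2. *If $f\in\mathcal S_s(L)$, its cost is at most $\Phi_L(f,z,v)+CL^2\varepsilon$.*
3. *Every point of $Z\times U$ is within $4\varepsilon$ of a recorded point. If $g,\hat g\in\mathcal G(L)$ agree at all recorded points, then*
$$\|g(x,u)-\hat g(x,u)\|\le CL\,(\operatorname{dist}(x,Z)+\varepsilon)^s\quad\text{on }B\times U. \tag{5}$$

*Proof.* *Step 1: Constraints.* The curve $\tilde z$ has Lipschitz constant at most $4(F+c_0+1)$. Every funnel phase has $T\in[2\delta,4\delta]$ and starts with an error of at most $\delta$, so Lemma 3 applies. There are finitely many phases, the error never exceeds $4\delta$, and it vanishes at time $H$. This proves 1.

*Step 2: Cost.* Let $E$ be the set of feedforward times. Before each correction, the error grows from $0$ to $\delta$ during feedforward. The correction then lasts $2\delta$. Hence the total duration of all funnel phases is at most
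$$2\int_E\|f(y,\tilde v)-\dot{\tilde z}\|\,dt+4\delta .$$
On $E$ outside the detours, we have $\tilde v=v$, $\|y-z\|\le2\varepsilon$ and $\|\dot{\tilde z}-\dot z\|\le\varepsilon$. On the detours, the integrand is at most $CL$. The duration is therefore at most
$$2\int_0^H\|\dot z-f(z,v)\|\,dt+CL\varepsilon .$$
During funnel phases and detours, the stage cost is at most $L/2$. At all other times it is at most $\ell(z,v)+C\varepsilon$. This proves 2.

*Step 3: Information.* Each correction ends with zero error, so consecutive corrections are separated by feedforward phases of positive length. Every probe interval is longer than a correction and thus contains a feedforward subinterval. Consequently, for all $i$, $\gamma\in\Gamma$ and $u\in U$, some recorded point is within $\delta+\rho^s\le2\rho^s$ of $(a_i+\rho\gamma,u)$. This gives the first claim in 3.

Fix $i$ and $u$, and put $h=g(\cdot,u)-\hat g(\cdot,u)$. The Lipschitz property gives $\|h(a_i+\rho\gamma)\|\le4L\rho^s$. Choose a polynomial map $p$ of degree less than $s$ with $\|h(x)-p(x)\|\le2L\|x-a_i\|^s$. Then $\|p(a_i+\rho\gamma)\|\le6L\rho^s$ for all $\gamma\in\Gamma$. By the choice of $\Gamma$ and equivalence of norms on polynomials,
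$$\|p(x)\|\le CL\rho^s\big(1+\|x-a_i\|/\rho\big)^s .$$
Hence $\|h(x)\|\le CL(\rho+\|x-a_i\|)^s$. Taking the $a_i$ nearest to $x$ yields (5). ∎

### 3.3 Model Predictive Funnel Control without a Model

Let $D_k\subset B\times U$ be the finite set of points recorded before run $k$, and define
$$d_k(x)=\max_{u\in U}\operatorname{dist}\big((x,u),D_k\big).$$
This function is $1$-Lipschitz, except that $d_k\equiv\infty$ if $D_k$ is empty.

**Algorithm 5.** Choose a nondecreasing sequence $L_k\ge1$, and set $\varepsilon_k=2^{-k}$. In run $k$, proceed as follows.

1. Let $\mathcal G_k$ be the set of $g\in\mathcal G(L_k)$ that reproduce all records. If $\mathcal G_k$ is empty, select radial motion from $\xi_k$ and go to step 4.
2. Find $(g_k,z_k,v_k)$ that minimizes $\Phi_{L_k}(g,z,v)$ up to $\varepsilon_k$, over all $g\in\mathcal G_k$ and all plans from $\xi_k$ with
$$\|\dot z\|\le\|g(z,v)\|+c_0\quad\text{almost everywhere}. \tag{6}$$
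3. If $d_k(z_k(t))\le1/L_k$ for all $t$, select $(z_k,v_k)$ and call the run *regular*. Otherwise call it *scouting*, and let $t^*=\inf\{t\mid d_k(z_k(t))>1/L_k\}$. In this case, select the curve $t\mapsto z_k(2t)$ on $[0,t^*/2]$ followed by radial motion, with $v=0$.
4. Execute the selected plan with accuracy $\varepsilon_k$.

Scouting keeps the input bounded when an optimistic model predicts large velocities in unexplored regions.

## 4 Main Results

We first prove feasibility on all of $\mathcal S$. We then bound the regret from above and below.

**Theorem 6.** *For every $f\in\mathcal S$, every sequence $(L_k)$ as above, and all initial values with $\|\xi_k\|<\psi(0)$, Algorithm 5 is feasible in every run. Each run satisfies (2) and $\|u\|\le\mu$, with $\mu$ from (3).*

*Proof.* Radial motion satisfies (6), so the infimum in step 2 is finite and an $\varepsilon_k$-minimizer exists. The scouting curve is a plan because $\psi(2t)\le\psi(t)$ and $t^*/2\le H/2$.

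Suppose $d_k(z_k(t))\le1/L_k$. Then $(z_k(t),v_k(t))$ is within $1/L_k$ of a point at which $g_k=f$, so $\|g_k(z_k(t),v_k(t))\|\le F+1$. By (6), every selected plan therefore has Lipschitz constant at most $2(F+c_0+1)$. Lemma 4 and induction over $k$ complete the proof. ∎

The next lemma removes one dimension from the regret bound.

**Lemma 7.** *Let $A\subset\mathbb R^m$ be closed, with diameter at most $d$ and distance at least $\varrho>0$ from the origin. Then the plan in step 2 of Algorithm 5 satisfies*
$$\big|\{t\mid z_k(t)\in A\}\big|\le C\,\frac{L_k^2d+\varepsilon_k}{\varrho^2}.$$

*Proof.* We may assume that $z_k$ meets $A$, so that $\varrho\le\psi(0)$. Let $t_1,t_2$ be the first and last times at which it does, and put $p_i=z_k(t_i)$.

Connect $p_1$ to $p_2$ at speed $c_0$ with $v=0$. First move radially to the radius $\min\{\|p_1\|,\|p_2\|\}$, then move along a segment. This takes a time $\tau\le3d$. If $t_2-t_1\le\tau$, the claim follows.

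Otherwise, replace the part of the plan on $[t_1,t_2]$ by this connection. Shift the remainder to earlier times, and append a rest at the origin with $v=0$. The result is a plan satisfying (6). Indeed, the radial part respects $\psi$, the segment lies in the ball of radius $\|p_2\|\le\psi(t_2)$, and $\psi$ is nonincreasing.

For the same model $g_k$, the final rest is free and the connection costs at most $CL_k^2d$. The deleted part costs at least $\lambda_{\min}(Q)\varrho^2\,|\{t\mid z_k(t)\in A\}|$. Near-optimality of $(g_k,z_k,v_k)$ gives the claim. ∎

For $K\ge2$, define
$$r_K=\begin{cases}K^{1-s/(m-1)},& s<m-1,\\ \log K,& s=m-1,\ m\ge3,\\ (\log K)^2,& s=1,\ m=2,\\ 1,& s>m-1.\end{cases}$$

**Theorem 8.** *Let $f\in\mathcal S_s(L_{k_0})$ for some $k_0\in\mathbb N$. For all initial values with $\|\xi_k\|<\psi(0)$ and all $K\ge\max\{2,k_0\}$, Algorithm 5 satisfies*
$$\operatorname{Reg}_K\le C\,L_K^{m+3}\,(k_0+r_K).$$

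*Proof.* Write $L=L_K$. Every run costs at most $HL/2$, which accounts for the runs $k<k_0$. For $k\ge k_0$ we have $f|_{B\times U}\in\mathcal G_k$, so the run is regular or scouting.

*Step 1: There are few scouting runs.* In a scouting run $k\le K$, the point $x_k=z_k(t^*)$ satisfies $d_k(x_k)\ge1/L$ and lies on the executed plan. If $i<k$ is an earlier scouting run with $\varepsilon_i\le1/(8L)$, Lemma 4 gives $d_k(x_i)\le1/(2L)$. Hence $\|x_i-x_k\|\ge1/(2L)$.

All these points lie in $B$, so there are at most $\log_2(8L)+CL^m$ scouting runs. Their total cost is at most $CL^{m+1}$.

*Step 2: Optimism.* Let $I$ be the set of regular runs in $\{k_0,\dots,K\}$. For $k\in I$, define
$$\omega_k(t)=\min\Big\{1,\ \min_{i\in I,\ i<k}\big(\operatorname{dist}(z_k(t),z_i([0,H]))+\varepsilon_i\big)\Big\}.$$
Both $f$ and $g_k$ lie in $\mathcal G(L)$ and reproduce all earlier records. By (5), and by $\|f-g_k\|\le2L$ when $\omega_k=1$,
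$$\|f(z_k,v_k)-g_k(z_k,v_k)\|\le CL\,\omega_k^s .$$
Every solution competing for $V_f(\xi_k)$ is feasible in step 2 with $g=f$ and has zero penalty. Thus $\Phi_{L_k}(g_k,z_k,v_k)\le V_f(\xi_k)+\varepsilon_k$. Lemma 4 and the triangle inequality now yield
$$\big(J_k-V_f(\xi_k)\big)_+\le CL^2\Big(\varepsilon_k+\int_0^H\omega_k^s\,dt\Big). \tag{7}$$

*Step 3: Time spent far from the data.* For $\delta=2^{-j}$ with $j\in\mathbb N$, put
$$\mathcal T(\delta)=\sum_{k\in I}\big|\{t\mid\omega_k(t)>2\delta\}\big| .$$
The runs $k<j$ contribute at most $jH$. For the other runs, $\varepsilon_k\le\delta$.

Cover $B$ by a grid of closed cubes of diameter $\delta$ with a vertex at the origin. Once a plan $z_i$ with $i\in I$ and $i\ge j$ has met a cube, $\omega_k(t)\le2\delta$ holds whenever a later plan $z_k(t)$ lies in that cube. Thus each cube contributes in at most one of these runs.

The $2^m$ central cubes contribute at most $H$ each. The $n$-th shell around them contains at most $Cn^{m-1}$ cubes, at distance at least $cn\delta$ from the origin. Lemma 7 gives
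$$\mathcal T(\delta)\le(j+2^m)H+CL^2\sum_{1\le n\le C/\delta}n^{m-1}\min\Big\{1,\frac1{n^2\delta}\Big\}\le CL^2\Theta_j,$$
where
$$\Theta_j=2^{j/2}\ \ (m=1),\qquad \Theta_j=j\,2^j\ \ (m=2),\qquad \Theta_j=2^{j(m-1)}\ \ (m\ge3).$$

*Step 4: Summation.* Trivially, $\mathcal T(\delta)\le KH$. Splitting the range of $\omega_k$ dyadically, we obtain
$$\sum_{k\in I}\int_0^H\omega_k^s\,dt\le CL^2\sum_{j\ge1}2^{-js}\min\{K,\Theta_j\}.$$
For $s>m-1$, the series $\sum_j2^{-js}\Theta_j$ converges. Otherwise, split the sum at $j=(\log_2K)/(m-1)$. Use $\Theta_j$ below this index and $K$ above it. In every case, the sum is at most $Cr_K$. Together with (7) and Step 1, this proves the theorem. ∎

For the converse, an *admissible controller* is any causal rule that generates inputs from the measured data and a random seed, without access to $f$. We require measurability in the seed, unique closed-loop solutions for $\mathcal C^\infty$ systems in the class considered, and $y(H)=0$ in every run. It may use inputs of any size and may ignore $\psi$. Algorithm 5, with fixed rules for its choices, is admissible.

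The proof hides a small improvement of the dynamics in an unexplored cell. This device is standard in bandit theory [14]. The work lies in constructing a high-gain system for which even continuous-time probing cannot search the cells cheaply.

**Theorem 9.** *Let $m\ge2$, $1\le s\le m-1$, and let $R$ be positive definite. There are $L_*,K_*,c>0$, depending only on the design data, with the following property. For each $K\ge K_*$, there are initial values $\xi_1,\dots,\xi_K$ such that, for every admissible controller, some $\mathcal C^\infty$ system $f\in\mathcal S_s(L_*)$ satisfies*
$$\mathbb E\operatorname{Reg}_K\ge\begin{cases}c\,r_K,&m\ge3,\\ c\sqrt{\log K},&m=2.\end{cases}$$

*Proof.* *Step 1: A family of systems.* Write $y=(y_1,y')$ with $y'=(y_2,y'')$, and likewise for $u$. For $m=2$, the last block is absent. Put
$$\kappa=\frac{2}{\lambda_{\min}(R)M},\qquad C_1=2\kappa\max_{B\times U}\ell .$$
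Choose $a>0$ with $12a<\psi(H)$ and $7a\le2MH$. Then choose $\varrho\in(0,a]$ with $4\varrho/M^2+\varrho/M\le a/C_1$. Fix smooth functions with values in $[0,1]$ as follows:

- $\beta(u)=1$ on $U$, and $\beta(u)=0$ for $\|u\|\ge2M$;
- $\gamma(y_1)=0$ on $[2a,5a]$, and $\gamma(y_1)=1$ outside $(a,6a)$;
- $\zeta(y_1)$ is supported in $[3a,4a]$ and is not identically zero;
- $\eta(y_2)$ is nondecreasing, vanishes exactly on $(-\infty,3\varrho]$, and has slope at most $1/(4a)$.

For a smooth $h:\mathbb R^m\to[0,1]$ supported in $\{3a\le y_1\le4a\}$, define
$$f_h(y,u)=\beta(u)\begin{pmatrix}-\kappa(1+h(y))\,\ell(y,u)\\-\gamma(y_1)u_2^2\\ \gamma(y_1)u''\end{pmatrix}+(1-\beta(u))\,u .$$
We have $f_h(0,0)=0$, and $f_h(y,u)=u$ for $\|u\|\ge2M$. Hence $f_h\in\mathcal S$, and the constants in (3) can be chosen independently of $h$.

We use initial values $\xi(x)=(7a,x,0)$ with $x\in(3\varrho,4\varrho]$. For every $p=(p_2,p'')$ with $0\le p_2\le x$ and $\|p''\|\le\varrho$, we claim that
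$$\kappa V_{f_h}(\xi(x))\le\int_0^{7a}\frac{dy_1}{1+h(y_1,p)}=7a-\int_{3a}^{4a}\frac{h(y_1,p)}{1+h(y_1,p)}\,dy_1. \tag{8}$$
To see this, keep $\|u\|=M$ until the origin is reached. Then $y_1$ decreases at a rate between $2M$ and $C_1$. By the choice of $\varrho$, we can move $y'$ to $p$ while $y_1\in[6a,7a]$, and from $p$ to $0$ while $y_1\in[0,a]$. Whenever $y'$ is to rest, we use $u=(M,0,0)$.

The origin is reached by time $H$, after which we set $u=0$. Throughout, $\|y\|\le12a$. Integrating $\kappa\ell=-\dot y_1/(1+h)$ proves (8).

*Step 2: The base system.* Let $h_0(y)=\zeta(y_1)\eta(y_2)$ and
$$G(x)=\int_{3a}^{4a}\frac{\zeta(y_1)\eta(x)}{1+\zeta(y_1)\eta(x)}\,dy_1 .$$
The function $G$ is nondecreasing and $\frac14$-Lipschitz, and it vanishes exactly for $x\le3\varrho$. For each $0<\Delta\le\min\{1,\varrho/4,G(4\varrho)\}$, choose $x_\Delta\in(3\varrho,4\varrho]$ with $G(x_\Delta)=\Delta$.

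Consider any trajectory of $f_{h_0}$ from $\xi(x_\Delta)$ to $0$ with finite cost $J$. Set
$$X=\kappa J-7a+\Delta,\qquad \Sigma=\int_0^H(1-\beta(u))\|u\|\,dt .$$
The integrand of $\Sigma$ is an upper bound for $\dot y_1$ and for $\dot y_2$. While $y_1\in[2a,5a]$, it also bounds $\|\dot y'\|$.

Let $x^*$ be the largest value of $y_2$ at times when $y_1\in[3a,4a]$, and put $\bar h(y_1)=\zeta(y_1)\eta(x^*)$. Then $h_0(y)\le\bar h(y_1)$ along the trajectory. Since $\kappa\ell\ge2\|u\|$ for $\|u\|\ge M$,
$$\dot y_1+\kappa(1+\bar h(y_1))\,\ell(y,u)\ge(1-\beta(u))\|u\| .$$
Dividing by $1+\bar h\le2$ and integrating gives
$$\kappa J\ge7a-G(x^*)+\Sigma/2. \tag{9}$$
As $x^*\le x_\Delta+\Sigma$, we have $G(x^*)\le\Delta+\Sigma/4$. Therefore
$$X\ge\Sigma/4\ge0. \tag{10}$$
Together with (8) for $p=(x_\Delta,0)$, this shows that $X=\kappa\big(J-V_{f_{h_0}}(\xi(x_\Delta))\big)$.

Let $P\subset\mathbb R^{m-1}$ be the closed ball of radius $\varrho$ about $(\varrho,0)$, and put $Z=[3a,4a]\times P$. We claim that
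$$X\ge\Delta\quad\text{if the trajectory meets }Z. \tag{11}$$
If $x^*\le3\varrho$, this follows from (9). Otherwise, there are two times with $y_1\in[3a,4a]$ at which the values of $y_2$ differ by at least $\varrho$. If $y_1$ stays in $[2a,5a]$ between these times, then $\Sigma\ge\varrho$. If it leaves and returns, it must increase by at least $a$ along the way, so $\Sigma\ge a\ge\varrho$. In both cases, (10) gives (11).

*Step 3: The cost of searching.* Fix a sufficiently small constant $\delta_0\le1$. For $n\in\mathbb N$ and $\delta\le\delta_0/n$, consider the grid of closed boxes with side lengths $a/n,\delta,\dots,\delta$. Call the boxes contained in $Z$ *cells of width $\delta$*. There are at least $cn\delta^{1-m}$ of them.

The total variation of $y_1$ along the trajectory is at most $7a+2\Sigma$. Consider the maximal time intervals on which $y_1\in(2a,5a)$ and during which $y_1$ meets $[3a,4a]$. Each uses variation at least $2a$, so there are at most $C(1+\Sigma)$ of them.

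In the coordinates $(ny_1/a,\,y'/\delta)$, the corresponding arcs have total length at most $Cn(1+\Sigma)+\Sigma/\delta$. An arc of length $\Lambda$ meets at most $C(1+\Lambda)$ unit grid cubes. Hence the trajectory meets at most $Cn(1+\Sigma)+C\Sigma/\delta$ cells, and it meets none unless it meets $Z$. By (10) and (11), the fraction of cells of width $\delta$ that it meets is at most
$$C\,\delta^{m-1}X\Big(\frac1\Delta+\frac1{n\delta}\Big). \tag{12}$$

*Step 4: Hiding an improvement.* Fix a smooth function $\vartheta$ with values in $[0,1]$ that is supported in the open unit cube and equals one on the concentric cube of side $1/2$. For a cell of width $\delta$, let $\vartheta_\delta$ be its affine copy on that cell, and put $h=h_0+\delta^s\vartheta_\delta$. Since $h_0=0$ on $Z$, we have $0\le h\le1$.

The derivatives of $\delta^s\vartheta_\delta$ of order $l\le\lceil s\rceil$ are bounded by $C\delta^{s-l}$, because $n\le1/\delta$. Its Taylor remainder of degree $l=\lceil s\rceil-1$ at distance $d$ is thus at most
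$$C\min\{\delta^{s-l}d^{\,l},\ \delta^{s-l-1}d^{\,l+1}\}\le Cd^s .$$
Consequently, $f_{h_0}$ and all these systems $f_h$ lie in one class $\mathcal S_s(L_*)$.

Put $\Delta=a\delta^s/(8n)$, which is in the range of Step 2 for small $\delta_0$. Applying (8) to the line through the centre of the cell gives
$$\kappa V_{f_h}(\xi(x_\Delta))\le7a-2\Delta .$$
A trajectory of $f_{h_0}$ that misses the cell is also a trajectory of $f_h$. If it starts at $\xi(x_\Delta)$, then (10) shows that it incurs regret at least $\Delta/\kappa$ for $f_h$.

*Step 5: A dichotomy.* Choose widths $\delta_1>\dots>\delta_q$ as in Step 3, and put $\Delta_j=a\delta_j^s/(8n)$. Arrange the runs in consecutive blocks, where block $j$ consists of $K_j$ runs from $\xi(x_{\Delta_j})$. Any remaining runs start at the origin.

Apply the controller to $f_{h_0}$. We may assume that its expected regret is finite. Let $X_j$ be the expected sum of the quantities $X$ in block $j$, and put $\bar X=\sum_jX_j$. Then $\bar X\le\kappa\,\mathbb E\operatorname{Reg}_K$. By (12), the expected fraction of cells of width $\delta_j$ met in blocks $1,\dots,j$ is at most
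$$\pi_j=C\delta_j^{m-1}\sum_{i\le j}X_i\Big(\frac1{\Delta_i}+\frac1{n\delta_j}\Big).$$

If $\pi_j\le1/2$, some cell is missed in these blocks with probability at least $1/2$. On that event, the closed loop for the corresponding $f_h$ coincides with that for $f_{h_0}$ throughout these blocks. By Step 4, the system $f_h$ then has
$$\mathbb E\operatorname{Reg}_K\ge K_j\Delta_j/(2\kappa). \tag{13}$$

*Case 1: $s<m-1$.* Take $q=n=1$, $K_1=K$ and $\delta_1=\delta_0K^{-1/(m-1)}$. Since $s\ge1$, we have $\pi_1\le C\delta_1^{m-1-s}\bar X$. Either $\pi_1>1/2$, so that $\bar X\ge cK^{1-s/(m-1)}$, or (13) gives a lower bound of the same order.

*Case 2: $s=m-1$.* Take $q=\lfloor(\log_2K)/(2s)\rfloor$. Let $n=1$ for $m\ge3$, and $n=\lceil\sqrt q\,\rceil$ for $m=2$. Put $\delta_j=\delta_02^{-j}/n$ and $K_j=\lceil q/\Delta_j\rceil$. For large $K$,
$$\sum_jK_j\le Cq\,n^{s+1}2^{qs}\le K .$$
Since $\delta_j^{m-1}/\Delta_i=(8n/a)\,2^{-(j-i)s}$,
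$$\sum_{j=1}^q\pi_j\le C\bar X\Big(n+\frac1n\sum_{j=1}^q\delta_j^{m-2}\Big)\le Cn\bar X .$$
Either all $\pi_j$ exceed $1/2$, so that $\bar X\ge cq/n$, or (13) gives expected regret at least $q/(2\kappa)$. The quotient $q/n$ has order $\log K$ for $m\ge3$ and order $\sqrt{\log K}$ for $m=2$. ∎

Let $\mathcal R_K(s,L)$ denote the *minimax regret*. This is the infimum, over admissible controllers, of the supremum of $\mathbb E\operatorname{Reg}_K$ over $f\in\mathcal S_s(L)$, initial values and closed-loop solutions.

**Corollary 10.** *Let $m\ge1$ and $s\ge1$.*

1. *If $R$ is positive definite and $L$ is sufficiently large, then*
$$\sup_K\mathcal R_K(s,L)<\infty\iff s>m-1 .$$
*For $m\ge3$ and $s\le m-1$, the minimax regret has exact order $r_K$. Imposing (2) and a uniform input bound of order $\sup\mu$ over the class does not change these conclusions.*
2. *For every nondecreasing unbounded sequence $b_K\ge1$, one controller achieves $\operatorname{Reg}_K=O(b_Kr_K)$ for every $f\in\bigcup_L\mathcal S_s(L)$. The implied constant depends on $f$.*

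*Proof.* For 1, apply Theorems 6 and 8 with $L_k\equiv L$, together with Theorem 9. For 2, apply Theorem 8 with $L_k=b_k^{1/(m+3)}$. ∎

## 5 Examples

The system simulated in [1] is
$$\dot y_1=y_1^2+y_1-u_1,\qquad \dot y_2=y_2^2+y_1-u_2 .$$
It is polynomial, so it lies in $\mathcal S_2(L)$ for large $L$. Here $s=2>m-1$. Algorithm 5 with such a constant $L$ therefore has finite total regret over infinitely many runs, without knowing any term of these equations.

Our second example explains why the funnels must be centred at a plan. The feedback of [1] is centred at the origin, so its input is always a scalar multiple of $y$.

**Proposition 11.** *Let $m=2$, let $R$ be positive definite, and let $f(y,u)=\operatorname{diag}(a,-a)\,y+u$ with $a\ge1$. Let $\xi=\epsilon\,(1/a,1)$, where $\epsilon>0$ is sufficiently small, independently of $a$. Suppose that a locally bounded input with $u(t)\in\mathbb R\,y(t)$ steers $\xi$ to the origin, in finite time or asymptotically. Then its total cost is at least $c\,a\,V_f(\xi)$.*

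*Proof.* The curve $y(t)=e^{-at}(1-t/H)\xi$ is generated by an input satisfying $\|y(t)\|+\|u(t)\|\le C\epsilon e^{-at}$. For small $\epsilon$ it competes for $V_f(\xi)$, so $V_f(\xi)\le C\epsilon^2/a$.

Now write $u=k(t)y$ until $y$ first vanishes. Both components of $y$ are positive on this interval, and $y_1/y_2=e^{2a(t-t_0)}$ with $t_0=(\log a)/(2a)$. The function $x=\sqrt{y_1y_2}$ satisfies $\dot x=kx$, so
$$\|u\|^2=2\dot x^2\cosh\big(2a(t-t_0)\big).$$
Since $x$ tends to zero, the Cauchy–Schwarz inequality gives
$$\frac{\epsilon^2}{a}=x(0)^2\le\int\|u\|^2\,dt\int_{\mathbb R}\frac{dt}{2\cosh(2at)}=\frac{\pi}{4a}\int\|u\|^2\,dt .$$
The cost is therefore at least $4\lambda_{\min}(R)\epsilon^2/\pi$. ∎

## 6 Conclusion and Outlook

Exact funnel control enforces output and endpoint constraints without a model. With exact measurements and a positive definite input weight, the worst-case cost of also doing without a model for optimization is finite precisely when the smoothness $s\ge1$ exceeds $m-1$. For $m\ge3$, we found its exact order of growth in all remaining cases.

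For planar Lipschitz systems, the minimax regret is unbounded, but its order is located only between $\sqrt{\log K}$ and $(\log K)^2$. Measurement noise, hard input constraints, higher relative degree, internal dynamics and an efficient implementation of the planning step are not treated here.
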